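# Global Convergence and the Critical Stepsize for Habit Formation in the *El Farol* Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bell, Sethares and Bucklew proposed a habit formation rule for the *El Farol* problem, in which $M$ agents compete for $\mathcal N$ seats, and analyzed it near equilibrium as the stepsize $\mu$ tends to zero. This paper gives a global analysis at a fixed stepsize. Suppose that $\mu\le c_0/(M\log M)$ and that the attendance probabilities lie on the rule's natural lattice. Then, from every initial state, crowding stops permanently after an expected $O(\mu^{-2}\log^2M)$ rounds. Under a mild lower bound on the initial probabilities, the rule permanently fills all but at most one seat with probability at least $1-e^{-1/(20\mu M)}$. It never converges to a pure Nash equilibrium unless it starts at one, but raising its target by half a seat yields an exact pure equilibrium with the same guarantees. For the original rule, the time bound is sharp in the worst case up to the logarithmic factor. When $\mathcal N$ is a fixed fraction of $M$, the stepsize condition is sharp up to a constant.

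## 1 Introduction

Users of a shared resource often learn about congestion only by experiencing it. A decentralized rule for such users should work from an arbitrary starting point, settle in a reasonable time, and remain reliable as the population grows.

Arthur's *El Farol* problem [1] is a convenient test of these requirements. Each evening $M$ agents decide separately whether to visit a bar with $\mathcal N$ seats. Bell, Sethares and Bucklew [2] let each agent attend with some probability, raise it after an uncrowded visit, and lower it after a crowded one. In their simulations the population splits into habitual visitors and habitual absentees. This paper determines how large a stepsize still guarantees such a split, how long the split can take, and what state it produces.

### 1.1 Overview

Theorem 5.1 of [2] approximates the rule by an ordinary differential equation (ODE) on bounded intervals of rescaled time, with $M$ fixed and $\mu\to0$. Section 5.4 of [2] combines it with a stability argument to conclude that the rule converges to a pure Nash equilibrium when started nearby with a small enough stepsize.

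Theorem 4.1 below replaces this local, asymptotic conclusion with a global, quantitative one. It applies to the random process itself, for all time, whenever $\mu\le c_0/(M\log M)$ and the probabilities lie on the rule's lattice. It bounds the expected time until the process stops changing, and it identifies the final state with high probability when the initial probabilities are not too small. Theorem 4.3 gives the corresponding lower bounds.

The conclusion of [2] also needs a correction. The last seat never acquires a permanent occupant unless the process starts at a pure equilibrium (Proposition 4.2). A half-seat change in the rule removes this defect.

### 1.2 How quickly may agents adapt?

Informally, one evening changes the expected attendance by about $\mu\mathcal N$ times the attendance error. This suggests that any small multiple of $1/M$ is a safe stepsize.

Agents must also become different from one another, however, and clipping the probabilities at one erases differences. A run of quiet evenings long enough to cause clipping has probability roughly $e^{-C/(\mu M)}$. Such runs must be polynomially rare in $M$ for differences to accumulate, and this leads to the scale $1/(M\log M)$.

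### 1.3 Other Analyses of Learning and Congestion

The closest convergence results concern other learning rules. Duffy and Hopkins [7] prove almost sure sorting for reinforcement learning in generic market entry games, and Whitehead [15] obtains sorting for *El Farol*. Both use stochastic approximation with decreasing steps, and their conclusions are asymptotic. The advantage of a noninteger capacity, which is used here, already appears in [7]. Perepelitsa [13] derives time scales for sorting heuristically. Bou Dagher, Perepelitsa and Zatorska [3] prove sorting for a kinetic equation obtained through an independence hypothesis.

In general congestion games, Kleinberg, Piliouras and Tardos [10] show that multiplicative weights generically selects pure equilibria. Palaiopanos, Panageas and Piliouras [12] treat deterministic versions with constant steps. Cui et al. [4] and Dadi et al. [5] design bandit algorithms that reach approximate equilibria in polynomial time. Michou, Kontalexi and Fotakis [11] obtain last-iterate rates toward a symmetric mixed equilibrium.

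These results do not cover the clipped rule of [2]. To our knowledge, neither a global bound on its absorption time nor its critical stepsize was known.

## 2 The Game and Its Equilibria

Let $1\le\mathcal N<M$. Staying home pays zero. Attending pays a positive amount if total attendance is at most $\mathcal N$, and a negative amount otherwise. A state $p\in[0,1]^M$ lists the attendance probabilities. The *pure equilibria* are the states with $\mathcal N$ ones and $M-\mathcal N$ zeros.

An *edge state* has $\mathcal N-1$ ones, $M-\mathcal N$ zeros, and one further entry $y\in[0,1]$. In an edge state the bar is never crowded and at most one seat is empty. Edge states are known to be equilibria of the related market entry game, in which attending pays $\mathcal N$ minus the attendance [7].

## 3 Two Learning Rules

At time $k$, given the past, let $x_i(k)$ be independent Bernoulli variables with means $p_i(k)$, and let $N(k)=\sum_i x_i(k)$. The update is

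$$p_i(k+1)=\Pi\big[p_i(k)-\mu\,(N(k)-\tau)\,x_i(k)\big],\tag{1}$$

where $\Pi$ clips to $[0,1]$. The *original rule*, algorithm (5) of [2], has target $\tau=\mathcal N$. The *shifted rule* has $\tau=\mathcal N+\frac12$. Both use only information from an agent's own visits.

Put $d=\mathcal N+1-\tau\in\{1,\frac12\}$. When $1/\mu$ is an integer, (1) preserves the lattice

$$\mathcal L=([0,1]\cap d\mu\mathbb Z)^M.$$

A uniform time bound needs some such restriction, because an agent with a minute probability can wait arbitrarily long before visiting.

Call agent $i$ *active* if $p_i>0$. An inactive agent never returns. Let $T$ be the first time at most $\mathcal N$ agents are active. Agents become inactive only on crowded evenings, so $T$ is exactly the time at which crowding ends for good. Let $T^*\ge T$ be the first time the process is in an absorbing state.

## 4 Long Run Behavior of the Algorithms

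**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $1\le\mathcal N<M$, let $1/\mu$ be an integer, and suppose that*

$$\mu M\log M\le c_0.\tag{2}$$

*For either rule and every $p(0)\in\mathcal L$:*

*(a) $E\{T^*\}\le C_0\,\mu^{-2}\log^2M$.*

*(b) Suppose also that*

$$\text{the } M-\mathcal N+1 \text{ smallest entries of } p(0) \text{ sum to at least } 1/4.\tag{3}$$

*Then, with probability at least $1-e^{-1/(20\mu M)}$, the original rule is absorbed in an edge state and the shifted rule is absorbed in a pure equilibrium.*

Condition (3) holds, for example, if $\mathcal N$ agents start with probability at least $1/4$. At the largest stepsize allowed by (2), the expected absorption time is $O(M^2\log^4M)$. The next statement shows that the distinction between the two rules is necessary.

**Proposition 4.2.** *Under the original rule, let $\mu>0$ and let $p(0)\in[0,1]^M$ be any state other than a pure equilibrium. Almost surely, $p(k)$ is eventually constant and its limit is not a pure equilibrium.*

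The last statement shows how far Theorem 4.1 can be pushed.

**Theorem 4.3.** *Let $1/\mu$ be an integer.*

*(a) For the original rule, some $p(0)\in\mathcal L$ has $E\{T\}\ge\mu^{-2}$.*

*(b) There is an absolute constant $K$ for which the following holds under either rule. Suppose that $K/(\mathcal N\log\mathcal N)\le\mu\le\mathcal N^{-1/2}$, and that $p(0)$ has $\mathcal N+1$ ones and otherwise zeros. Then*

$$\Pr\big(T>\exp(\mathcal N^{1/20}/4)\big)\to1\quad\text{as }\mathcal N\to\infty,$$

*uniformly in $M$ and $\mu$.*

*(c) If $\mu(M-\tau)\ge1$ and every agent starts at one, then every agent is inactive after one step.*

Fix $0<\alpha<1$ and take $\mathcal N=\lfloor\alpha M\rfloor$ with $M$ large. Every stepsize above $K/(\mathcal N\log\mathcal N)$ then falls under (b) or (c), and both initial states satisfy (3). In this regime the order $1/(M\log M)$ in (2) cannot be improved.

## 5 Analysis of the Algorithms

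Write

$$q_i=1-p_i,\quad D=N-\tau,\quad S=\sum_i p_i,\quad m=S-\tau,\quad V=\sum_i p_iq_i,\quad W=m^2+V.$$

Thus $D$ has mean $m$, variance $V$ and second moment $W$. Primes denote values after one step, and expectations of one-step quantities are conditional on the current state. Conditioning on $x_j$ means fixing its value. The letter $C$ denotes absolute constants.

Put $\lambda=\mu M$ and $L=\log(1/\mu)$. All lemmas assume (2), that $1/\mu$ is an integer, and that $p(0)\in\mathcal L$. Since $\lambda L=\lambda\log M+\lambda\log(1/\lambda)$, decreasing $c_0$ makes $\mu$, $\lambda$ and $\lambda L$ smaller than any prescribed constant. We use this freely.

### 5.1 Steady States

*Proof of Proposition 4.2.* Coordinate $i$ stays in the finite set $[0,1]\cap(\{0,1,p_i(0)\}+\mu\mathbb Z)$. If more than $\mathcal N$ agents are active, a long enough run of evenings on which they all attend makes one inactive. Hence $T<\infty$ almost surely. After $T$ every coordinate is nondecreasing, and so is eventually constant.

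Suppose one step leads from $p$ to a pure equilibrium $p'\ne p$. An absent agent has $p_i'=p_i<1$, so the $\mathcal N$ agents with $p_i'=1$ all attended. If $N>\mathcal N$, their probabilities would have ended below one. If $N=\mathcal N$, nothing would have changed. Both cases are contradictions. ∎

Every edge state is absorbing under the original rule. These states are missing from Section 5.1.1 of [2], which examines only candidates with $S=\mathcal N$. The final entry $y$ need not be near one. For $M=2$, $\mathcal N=1$ and a lattice start, it equals $|p_1(0)-p_2(0)|$.

**Lemma 5.1.** *Suppose that $A\le\mathcal N$ agents are active initially. Then $E\{T^*\}\le\mu^{-2}$. All $A$ agents end at one, with at most one exception if $A=\tau$.*

*Proof.* No coordinate can decrease. If $A<\tau$, each visit raises an agent's probability until it reaches one. The expected wait at level $p$ is $1/p$. Summing over lattice levels gives at most $CL/\mu$ per agent.

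If $A=\tau$, take two agents with probabilities in $(0,1)$ and sum $s$. Exactly one of them attends with probability at least $s(2-s)/2$, and then $s$ rises by at least $\mu$. Summing the waits over $s$ shows that one of the two reaches one in expected time at most $CL/\mu$. Repeat until at most one such agent remains.

In both cases the resulting state is absorbing, and the total expected time is at most $CML/\mu\le\mu^{-2}$. ∎

### 5.2 The Shift and a Global Cost Function

Up to a constant, the expected Rosenthal potential [14] for the payoff $\tau-N$ is $J(p)=\frac12E\{(N-\tau+\frac12)^2\}$. Its partial derivatives are

$$\partial_iJ=m+q_i=E\{D\mid x_i=1\}.$$

The mean unclipped update is therefore $-\mu p_i\partial_iJ$. For the original rule, $J$ assigns equal cost to attendances $\mathcal N-1$ and $\mathcal N$. For the shifted rule, $J$ is half the mean square deviation from capacity.

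### 5.3 Estimates at a Fixed Stepsize

The proof of Theorem 4.1 rests on two facts. After a short transient, at most $\mathcal N$ agents reach probability one, unless the process comes close to a pure equilibrium. Among the agents who do not reach one, no two remain active for long. We first treat the simpler boundary estimates.

#### 5.3.1 Survival and Local Convergence

Call a state *favorable* for agent $i$ if $E\{e^D\mid x_i=1\}\le1$.

**Lemma 5.2.** *Let $\theta$ be a stopping time and $y>0$. Outside an event of probability at most $Me^{-y}E\{\theta\}$, we have $p_i(t)\ge p_i(s)-\mu y$ whenever $s<t\le\theta$ and $p(s),\dots,p(t-1)$ are all favorable for $i$.*

*Proof.* Fix $i$ and $s$. The process $\exp(\sum_{k=s}^{t-1}D(k)x_i(k))$, stopped at the first unfavorable state, is a nonnegative supermartingale starting at one. Given the past at time $s$, it exceeds $e^y$ with probability at most $e^{-y}$. Sum over $i$ and $s<\theta$. Outside these events, apply the bound from the last time in $[s,t]$ at which $p_i=1$, or from $s$ if there is no such time. ∎

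**Lemma 5.3.** *Assume (3), and let $r=\lceil\tau\rceil-1$. The probability that fewer than $r$ agents are active at time $T$ is at most $(M+1)e^{-1/(16\lambda)}E\{T\}$.*

*Proof.* We may assume $r\ge1$. Let $U$ be the sum of the $M-r+1$ smallest probabilities, and let $u$ count the attendees among those agents. Then $U(0)\ge1/4$ and $D\le u-3/2$. It suffices to keep $U$ positive.

We have $U'\ge U-\lambda u$. If $U\ge1/4$, it follows that

$$\Pr(U'<U/2)\le e^{(e-1)U-U/(2\lambda)}\le e^{-1/(16\lambda)}.$$

If $U<1/4$, the state is favorable for every agent, because $E\{e^D\mid x_i=1\}\le e^{-1/2+(e-1)/4}<1$.

Apply Lemma 5.2 with $\theta=T$ and $y=1/(16\lambda)$. Outside the stated probability, each excursion of $U$ below $1/4$ starts at or above $1/8$ and loses at most $\lambda y=1/16$. ∎

Let $I$ be any set of $\mathcal N$ agents, let $Q=\sum_{i\in I}q_i$, and let $v$ count the absentees in $I$. If $j\notin I$ attends, then $D\ge d-v$. Since an active agent has $p_j\ge d\mu$, this gives $p_j'\le p_j-\mu(d-v)$ even after clipping. Consequently

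$$E\{p_j'\}\le\big(1-\mu(d-Q)\big)p_j,\qquad j\notin I.\tag{4}$$

**Lemma 5.4.** *Let $w_0=10^{-3}$. If $W<w_0$ initially, then $\Pr(T\le\mu^{-2})\ge1/2$.*

*Proof.* The shifted rule always has $W\ge1/4$, so we may take $d=1$. Fix $I=\{i:p_i(0)\ge1/2\}$, and put $Q=\sum_{i\in I}q_i$ and $R=\sum_{j\notin I}p_j$. Initially $Q+R\le2V\le2w_0$ and $|m|\le\sqrt{w_0}$, which forces $|I|=\mathcal N$. Thus $D=u-v$, where $u$ counts the attendees outside $I$.

Let $n=\mu^{-2}$ and let $\zeta$ be the first time $Q>1/2$. Before $\zeta$, (4) gives $E\{R'\}\le(1-\mu/2)R$. By the maximal inequality and Markov's inequality, with probability at least $1-160w_0$,

$$\max_{k\le\zeta}R(k)\le\tfrac1{16}\qquad\text{and}\qquad\mu\sum_{k<\zeta}u(k)\le\tfrac1{32}.$$

On this event $q_i\le1/16$ for all $i\in I$ up to time $\zeta$. Any such state with $Q\ge1/4$ is favorable for all $i\in I$, since

$$\log E\{e^D\mid x_i=1\}\le(e-1)R-(1-e^{-1})(Q-q_i)<0.$$

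Take $y=1/(8\lambda)$. When $R\le1/16$, we have $\Pr(u>y)\le2e^{-y}$. By Lemma 5.2, outside a further probability $(M+2)ne^{-y}$, each excursion of $Q$ above $1/4$ up to time $\min(n,\zeta)$ starts below $3/8$ and gains at most $1/8$. Hence $\zeta>n$.

Finally, $\Pr(\zeta>n,\ R(n)>0)\le\mu^{-1}(1-\mu/2)^n$. The exceptional probabilities total less than $1/2$, and $R(n)=0$ implies $T\le n$. ∎

#### 5.3.2 Agents Who Reach Probability One

The next lemma uses exponential drift estimates in the manner of Hajek [8]. An individual's probability is driven by fluctuations in total attendance. The useful observation is that these largely cancel in the sum $m+\tau q_i$.

**Lemma 5.5.** *Let $\tau\ge3/2$. There is a stopping time $k_0$, with $E\{k_0\}\le2\mu^{-2}$, that has the following property. Call $i$ a regular at time $k$ if $p_i=1$ at some time in $[k_0,k]$. Given the past at $k_0$, with probability at least $0.9$,*

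$$m\le\frac{\sqrt{1+2V}}{100}\qquad\text{and}\qquad\tau q_i\le\frac{\sqrt{1+2V}}{15}\ \text{ for every regular } i\tag{5}$$

*at every time $k\in[k_0,k_0+\mu^{-3}]$ for which $W\ge w_0$ throughout $[k_0,k]$.*

*Proof.* We choose absolute constants in the order $\sigma_0$, $\epsilon$, $c_0$, with $\sigma_0\ge2$ and $\epsilon\sigma_0\le1/200$. In this proof the constants $C$ do not depend on these choices.

*Step 1: a scale for the fluctuations.* Define

$$\sigma=\sqrt{\max(\sigma_0^2,V+m)},\qquad\omega=e^{|D|/\sigma},\qquad\omega_+=e^{D^+/\sigma}.$$

Always $V\le\sigma^2-m$. If $m\le\sigma$, then $\sigma^2\le\max(\sigma_0^2,2V)$, so $\sigma\le\sigma_0\sqrt{1+2V}$.

For $|t|\le1$, independence gives

$$\log E\{e^{tD}\}\le tm+t^2V.\tag{6}$$

The same bound holds conditionally on $x_j$, with $m+x_j-p_j$ in place of $m$. Taking $t=\pm1/\sigma$ and $t=\pm2/\sigma$ yields

$$\begin{aligned}E\{\omega\}&\le Ce^{2|m|/\sigma}&&\text{always},\\ E\{\omega_+^2\mid x_j\}&\le C&&\text{if } m\le\sigma,\\ E\{\omega^2\mid x_j\}&\le C&&\text{if } |m|\le\sigma.\end{aligned}\tag{7}$$

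We use these together with $D^+\le\sigma\omega_+$, $|D|\le\sigma\omega$, $D^2\le2\sigma^2\omega$, and $E\{Nf\}=\sum_jp_jE\{f\mid x_j=1\}$.

Let $\rho=(\sigma-\sigma')^+/\sigma$ be the relative decrease of the scale. Since $V+m=\sum_j(1-q_j^2)-\tau$,

$$\sigma^2\rho\le2\mu ND^+,\qquad\sigma^2\rho\le\sum_jx_j\big(2\mu q_j|D|+\mu^2D^2\big).\tag{8}$$

By (7) and the first bound, $E\{\rho\omega_+\}\le C\mu S/\sigma_0$ when $m\le\sigma$. Fix $\sigma_0$ so that

$$E\{\rho\omega_+\}\le\mu S/300\qquad\text{when } m\le\sigma.\tag{9}$$

*Step 2: the time $k_0$.* Clipping at zero adds $\kappa=\sum_jx_j(\mu D-p_j)^+$ to $S$, so $m'-m\le-\mu ND+\kappa$. The inequality $p(z-p)^+\le z^2/4$ gives, for any nonnegative function $f$ of $D$,

$$E\{\kappa f\}\le\frac{\mu^2}4\sum_jE\{D^2f\mid x_j=1\}.\tag{10}$$

In particular $E\{\kappa\}\le\lambda\mu((m+1)^2+V)/4$. Also $E\{ND\}=Sm+V$. If $m\ge\epsilon$, then $(m+1)^2\le2Sm/\epsilon$. For $\lambda\le\epsilon$ we conclude that

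$$E\{-\mu ND+\kappa\}\le-\mu Sm/2\qquad\text{when } m\ge\epsilon.\tag{11}$$

Let $k_0$ be the first time $m\le\epsilon\sigma$. Until then $S\in[0,M]$ has drift at most $-\mu\epsilon/2$. Hence $E\{k_0\}\le2M/(\mu\epsilon)\le2\mu^{-2}$.

*Step 3: three barriers.* For an agent $i$, put

$$X_1=\frac m\sigma,\quad X_2=\frac{m+\tau q_i}\sigma,\quad X_3=\frac{\tau q_i}\sigma,\qquad(b_1,b_2,b_3)=(2\epsilon,3\epsilon,13\epsilon).$$

The inequalities $X_r\le b_r$ imply (5). Set

$$\ell=10L/\epsilon,\qquad\eta=5\lambda\ell,\qquad\Gamma_r=\min\{1,e^{\ell(X_r-b_r)}\}.$$

Then $e^{-\ell\epsilon}=\mu^{10}$, and the choice of $c_0$ makes $\eta$ as small as we wish. Let $\chi$ be the indicator of $X_1'\le b_1$. We claim that

$$E\{\Gamma_1'\}\le\Gamma_1+C\mu^{10},\qquad E\{\chi\Gamma_r'\}\le\Gamma_r+C\mu^{10}\quad(r=2,3).\tag{12}$$

The first bound is claimed when $X_1\le b_1$. The second is claimed when all three inequalities $X_r\le b_r$ hold and $W\ge w_0$.

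The claim implies the lemma. Start $\Gamma_1$ at $k_0$, and start an agent's $\Gamma_2,\Gamma_3$ when that agent becomes a regular. Each starts at or below $\mu^{10}$, provided $X_1$ has not exceeded $b_1$. Stop when a barrier is exceeded or $W<w_0$, and replace every $\Gamma_2,\Gamma_3$ by zero if $X_1>b_1$. At a crossing, one of these variables equals one. By (12), their expected sum after $\mu^{-3}$ steps is at most $CM\mu^7<0.1$.

To prove (12), define

$$\begin{aligned}\xi_1&=(-\mu ND+\kappa)/\sigma+b_1\rho,\\ \xi_2&=\big(-\mu D^2+\mu\tau|D|(1-x_i)+\kappa\big)/\sigma+b_2\rho,\\ \xi_3&=\mu\tau Dx_i/\sigma+b_3\rho.\end{aligned}$$

The quantity $\sigma(\xi_r-b_r\rho)$ bounds the increment of the numerator of $X_r$ from above, provided $p_i'<1$ when $r=2,3$. For $r=2$ this uses the identity

$$-ND+\tau Dx_i=-D^2-\tau D(1-x_i).$$

By (8), $|\ell\xi_r|\le\eta|D|/\sigma$ and $\ell\xi_3\le\eta D^+/\sigma$.

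If $X_r'>0$, then $\min(X_r',b_r)\le X_r'\sigma'/\sigma+b_r\rho$. If $p_i'=1$ and $\chi=1$, then $X_r'\le b_r-\epsilon$ for $r=2,3$. Together these observations give

$$\Gamma_r'\le\mu^{10}+\Gamma_re^{\ell\xi_r},$$

always for $r=1$, and on $\{\chi=1\}$ for $r=2,3$.

Suppose first that $X_r\le b_r-\epsilon$. By (7), $E\{e^{\ell\xi_3}\}\le C$. For $r=1,2$ we have $|X_1|\le|X_r|+1$, so $E\{e^{\ell\xi_r}\}\le Ce^{2|X_r|}$. As $\ell\ge2$ and $\epsilon\le b_r\le1$, in each case $\Gamma_rE\{e^{\ell\xi_r}\}\le C\mu^{10}$.

*Step 4: drift near the barriers.* It remains to prove $E\{e^{\ell\xi_r}\}\le1$ when $b_r-\epsilon\le X_r\le b_r$. The inequality $e^z\le1+z+|z|(e^{|z|}-1)$ shows that a sufficient condition is

$$E\{\xi_r\}+\eta E\{|\xi_r|\omega\}\le0.\tag{13}$$

For $r=1$ we have $\epsilon\sigma\le m\le2\epsilon\sigma$. By (9) and (11), $E\{\xi_1\}\le-\epsilon\mu S/4$. Since $|\xi_1|\le4\mu N|D|/\sigma$, (7) gives $E\{|\xi_1|\omega\}\le C\mu S$. Thus (13) holds for small $\eta$.

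For $r=2$ we have $-11\epsilon\le X_1\le2\epsilon$, so $|m|\le\sigma$ and $V\le2\sigma^2$. Write $\sigma\xi_2=-\mu D^2+\beta$, where $\beta\ge0$. By (7), (10) and the second bound in (8),

$$E\{\beta\omega\}\le C\mu\tau q_i\sigma+C\lambda\mu\sigma^2+C\epsilon(\mu V+\mu^2S\sigma)\le C\epsilon\mu\sigma^2.$$

Since $\sigma^2\le\sigma_0^2+1+W$ and $W\ge w_0$, we have $W\ge w_1\sigma^2$ with $w_1=w_0/(\sigma_0^2+2)$. Fix $\epsilon$ so that $C\epsilon\le w_1/2$. Then $E\{\xi_2\}\le-w_1\mu\sigma/2$, while $E\{|\xi_2|\omega\}\le C\mu\sigma$. Again (13) holds for small $\eta$.

For $r=3$ the mean $m$ may be very negative, so we argue directly. Because $\tau\ge3/2$,

$$m+q_i=\sigma\big(X_2-(1-1/\tau)X_3\big)\le-\epsilon\sigma.$$

Hence $V\le S\le\tau$, $\sigma\le\sigma_0\tau$, and $q_i\le13\epsilon\sigma_0\le1/2$. Put $t=\ell\mu\tau/\sigma$, so that $t\sigma\le\eta$. By (6) and $V\le2\sigma^2-(m+q_i)$,

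$$\log E\{e^{tD}\mid x_i=1\}\le t(1-t)(m+q_i)+2t^2\sigma^2\le-\epsilon t\sigma/4.$$

Therefore $E\{e^{tDx_i}\}\le1-\epsilon\ell\mu\tau/16$. Also $e^{\ell\xi_3}-e^{tDx_i}\le\ell b_3\rho\omega_+$, whose expectation is at most $13\epsilon\ell\mu\tau/300$ by (9). Adding these bounds gives $E\{e^{\ell\xi_3}\}\le1$. ∎

#### 5.3.3 Competition Between Two Agents

We need three facts about a sum $B$ of independent Bernoulli variables with mean $\bar B$ and variance $v$. Its distribution is unimodal, with a mode in $\{\lfloor\bar B\rfloor,\lceil\bar B\rceil\}$ [6]. It satisfies $\Pr(B\ge\lfloor\bar B\rfloor)\ge1/2$ [9]. Its point masses are at most $C/\sqrt{1+v}$, by Fourier inversion and $|E\{e^{\mathrm{i}tB}\}|\le e^{-v(1-\cos t)}$.

**Lemma 5.6.** *For $i\ne j$, let $\theta_{ij}$ be the first time that $p_i\in\{0,1\}$, or $p_j\in\{0,1\}$, or $m>\sqrt{1+2V}$. From every state, $E\{\theta_{ij}\}\le C\mu^{-2}\log M$.*

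*Proof.* Consider a state before $\theta_{ij}$. Label the agents so that $a=p_i\ge b=p_j$, and put

$$s=a+b,\qquad Y=N-x_i-x_j+1-\tau,\qquad Z=-\mu Y.$$

The variable $Z$ is independent of $(x_i,x_j)$. If exactly one of the two agents attends, its unclipped increment is $Z$. If both attend, each increment is $Z-\mu$.

We first show that

$$y\Pr(Y=y)\le C\Pr(Y\ge y/2)\qquad(y>0).\tag{14}$$

Let $y^*$ be a mode of $Y$ as above, and let $v\ge V-1/2$ be its variance. If $y^*\le y/2$, unimodality gives (14) with constant 2. Otherwise $y<2y^*\le2(m+2)\le C\sqrt{1+v}$, so the left side is bounded by a constant. Moreover $1/2\le\Pr(Y\ge y^*-1)\le2\Pr(Y\ge y^*)$, so $\Pr(Y\ge y/2)\ge1/4$. This proves (14).

It follows that

$$E\Big\{\frac{|Z|}{s+Z};\ -a<Z\le-b\Big\}\le C_1\log M\,\Pr(Z\le-b).\tag{15}$$

Indeed, the ratio is at most 2 when $|Z|\le2b$. By (14), each remaining value $Z=-\mu y$ contributes at most $C\Pr(Z\le-b)/(s/\mu-y)$. These denominators exceed $1/2$, are spaced by one, and number at most $M$.

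Let $\Lambda=4+2C_1\log M$, and define

$$\Psi(a,b)=\begin{cases}\Lambda&\text{if } a \text{ or } b \text{ lies in }\{0,1\},\\ |a-b|/(a+b)&\text{otherwise, if } a\ne b,\\ \mu/(16a)&\text{otherwise, if } a=b.\end{cases}$$

We show that $E\{\Psi'-\Psi\}\ge\mu^2/48$. Since $0\le\Psi\le\Lambda$, optional stopping then proves the lemma. Note that $\Psi\le1$ before $\theta_{ij}$.

Suppose $a>b$. Whenever both unclipped new values are positive, $\Psi'$ is at least the function $(a-b)/(a+b)$ evaluated at those values. For a given $Z>-b$, the two outcomes with a single attendee therefore contribute at least

$$\frac{2ab(a-b)}s\cdot\frac Z{s+Z}\tag{16}$$

to the drift. There are three cases.

1. If $Z>\mu-b$, adding the outcome in which both attend gives at least
$$\frac{2ab(a-b)}s\cdot\frac{\mu s+Z^2-\mu Z}{(s+Z)(s+2Z-2\mu)}.$$
Since $s\ge\mu$, the second numerator is at least $\mu(s^2+Z^2)/(2s)$. Its denominator is positive and at most $4(s^2+Z^2)$. Also $2a\ge s$, and $b(a-b)/s\ge\mu/6$ because $b$ and $a-b$ are at least $\mu/2$. The conditional drift is thus at least $\mu^2/48$.

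2. If $-b<Z\le\mu-b$, then (16) is at least $-2ab$. Joint attendance makes $j$ inactive and contributes at least $ab(\Lambda-1)$. The conditional drift is at least $ab\ge\mu^2/4$.

3. If $Z\le-b$, attendance by $j$ contributes at least $b(\Lambda-1)$. Attendance by $i$ alone causes a loss only if $Z>-a$, and its probability-weighted loss is at most $2b|Z|/(s+Z)$. By (15), these values of $Z$ together contribute at least $3b\Pr(Z\le-b)\ge\mu^2\Pr(Z\le-b)$.

Now suppose $a=b$. If $Z=0$, only joint attendance changes the pair. It has probability $a^2$ and raises $\Psi$ by at least $\mu^2/(16a^2)$.

If $Z\ne0$, put $\gamma=|Z|/(a+|Z|)$. The lattice gives $\gamma\ge\mu/(4a)$, so $\Psi\le\gamma/4$. A single attendance gives $\Psi'\ge\gamma/2$, while joint attendance lowers $\Psi$ by at most $\mu\gamma/(16a)$. Since $1-a\ge\mu/2$, the conditional drift is at least

$$a\gamma\Big(\frac{1-a}2-\frac\mu{16}\Big)\ge\frac{3\mu^2}{64}.\qquad∎$$

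### 5.4 Global Convergence

*Proof of Theorem 4.1.* For (a), Lemma 5.1 shows that it suffices to bound $E\{T\}$.

Suppose first that $\tau=1$. No probability ever increases. If the smaller probability in a pair is $n\mu>0$, joint attendance lowers it, and this has probability at least $(n\mu)^2$. One of the two therefore becomes inactive in expected time at most $\sum_{n\ge1}(n\mu)^{-2}\le2\mu^{-2}$. By the Markov property, the tail of this time halves every $4\mu^{-2}$ steps. A union bound over pairs gives $E\{T\}\le C\mu^{-2}\log M$.

Now let $\tau\ge3/2$, and restart the clock at the time $k_0$ of Lemma 5.5. By Lemma 5.6 and the same tail argument, there is an integer $n_1\le C\mu^{-2}\log^2M$ such that, with probability at least $0.9$, every $\theta_{ij}\le n_1$. Put $n_2=n_1+\mu^{-2}$, which is at most $\mu^{-3}$.

Let $\mathcal B$ be the event that more than $\mathcal N$ agents are active and $W\ge w_0$ throughout $[0,n_2]$. We show that $\Pr(\mathcal B)\le0.3$. Discarding probability at most $0.2$, we may assume on $\mathcal B$ that (5) holds throughout and that every $\theta_{ij}\le n_1$.

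There are then at most $\mathcal N$ regulars. To see this, suppose $I$ is a set of $\mathcal N+1$ regulars, and put $Q=\sum_{i\in I}q_i$ and $R=\sum_{j\notin I}p_j$. Since $\mathcal N+1\le2\tau$, (5) gives $Q\le2(1+2V)/15$. But $V\le Q+R$, so

$$m=d-Q+R\ge\tfrac12+V-2Q\ge\tfrac7{30}(1+2V),$$

contradicting (5).

At time $n_1$, every pair contains a regular or an inactive agent. Hence at most one active agent is not a regular. On $\mathcal B$, the active agents must therefore be a set $I$ of exactly $\mathcal N$ regulars and one other agent $j$.

Put $Q=\sum_{i\in I}q_i$ for this set. During $[n_1,n_2]$ we have $V\le Q+1/4$, so (5) gives $Q\le(3/2+2Q)/15$, and thus $Q\le1/4$. By (4), given the past at $n_1$, the probability that this bound persists and $j$ remains active until $n_2$ is at most

$$(2/\mu)(1-\mu/4)^{\mu^{-2}}<0.1.$$

This proves $\Pr(\mathcal B)\le0.3$.

Outside $\mathcal B$, either crowding has ended or Lemma 5.4 applies. So from every state, a trial lasting $k_0+n_2+\mu^{-2}$ steps ends crowding with probability at least $1/3$. Its expected length is at most $C\mu^{-2}\log^2M$. Repeating trials proves (a).

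For (b), Lemma 5.3 and part (a) show that at least $\lceil\tau\rceil-1$ agents are active at time $T$, except with probability at most

$$\mu^{-5}e^{-1/(16\lambda)}\le e^{-1/(20\lambda)}.$$

Under the shifted rule exactly $\mathcal N$ agents are then active. Under the original rule the number is $\mathcal N-1$ or $\mathcal N$. Lemma 5.1 gives the stated final states. ∎

### 5.5 Limits on Speed and Stepsize

*Proof of Theorem 4.3.* Part (c) is immediate from (1). For (a), start $\mathcal N-1$ agents at one, two at $\mu$, and the rest at zero. Nothing changes until those two attend together, which takes expected time $\mu^{-2}$.

For (b), discard the inactive agents. Then $M=\mathcal N+1$ and $\lambda\ge K/\log M$. Also $D=d-v$, where $v$ counts the absentees. All estimates below are for large $M$.

Compare the agents with a fictitious one who updates every evening. Define $g(0)=0$ and $g'=(g+D)^+$, and put $z_i=q_i/\mu-g$. Until some agent becomes inactive,

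$$z_i'=\big(z_i-(g+D)^-\big)^+\ \text{ if } x_i=1,\qquad z_i\le z_i'\le z_i+g\ \text{ if } x_i=0.\tag{17}$$

The second statement holds because an absence implies $D\le0$. In particular $z_i\ge0$, that is, $q_i\ge\mu g$. Call a step a *reset* if $g+D<0$. A reset lowers $z_i$ for every attendee by at least $1/2$, or takes it to zero.

Let $h=M^{1/20}$, and let $\zeta$ be the first time that $g>h$ or some $z_i>h^2$. Up to and including $\zeta$, we have $q_i\le\mu(h^2+h+1)\le1/4$. Thus $T>\zeta$, and it suffices to show that $\zeta>e^{h/4}$ with probability tending to one.

*The variable $g$ stays small.* Put $g_*=4/\lambda=O(\log M)$. When $g\ge g_*$,

$$E\{e^D\}\le\exp\big(1-(1-e^{-1})\lambda g\big)\le e^{-1}.$$

Since $g$ rises by at most one per step, an excursion above $g_*$ exceeds $h$ by time $\zeta$ with probability at most $e^{g_*+1-h}\le e^{-h/2}$. The same estimate shows that from any state before $\zeta$, with probability at least $1/2$, either $g<g_*$ or $\zeta$ occurs within $\lceil h\rceil+1$ steps.

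*Resets are frequent.* The count $v$ stochastically dominates a binomial variable with parameters $M$ and $\mu g$. Hence $\Pr(v\ge3)\ge c_1\min(1,\lambda g)^3$ for an absolute $c_1\in(0,1)$. Starting from $0<g<g_*$, consecutive steps with $v\ge3$ take $g$ to zero through distinct multiples of $1/2$. With $J=\lceil2g_*\rceil-1$, such a run has probability at least

$$\prod_{j=1}^Jc_1\Big(\frac j{2g_*}\Big)^3\ge c_1^{2g_*}e^{-6g_*}\ge e^{-C/\lambda}.$$

At $g=0$, writing $Q=\sum_iq_i$, we have $\Pr(v=1)\le Qe^{-Q+1/4}<1/2$. If $v\ge2$, a reset occurs. If $v=0$, then $g'=d$, and the next step is a reset with probability at least $c_1\min(1,\lambda/2)^3\ge c_1e^{-6/\lambda}$.

Consequently each block of $\lfloor2h\rfloor$ steps contains a reset or reaches $\zeta$ with conditional probability at least $\frac14c_1e^{-C/\lambda}\ge\frac14c_1M^{-C/K}$. Fix $K$ so that this is at least $1/h$ for large $M$.

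Let $B=\lceil h^5\rceil$. A window of $B$ steps contains at least $h^4/3$ blocks. By a binomial tail bound, the probability that a given window lies before $\zeta$ and has fewer than $6h^2$ resets is at most $e^{-h}$.

*Absences are rare.* Before $\zeta$, an agent is absent with conditional probability at most $2\mu h^2$, and $2\mu h^2B\le1$. The probability that a given agent has more than $h$ absences before $\zeta$ in a given window is therefore at most $1/\lceil h\rceil!\le e^{-h}$.

A union bound shows that, with probability tending to one, none of these exceptional events occurs by time $e^{h/4}$. Suppose that nevertheless $\zeta\le e^{h/4}$. Then $z_i(\zeta)>h^2$ for some $i$.

Consider the last $B$ steps before $\zeta$, or all earlier steps if $\zeta<B$. By (17), the increases of $z_i$ in this window total at most $h^2$. So $z_i$ is never zero there, and since $z_i(0)=0$ the window has full length. Agent $i$ then attends at least $6h^2-h\ge5h^2$ resets, which lower $z_i$ by at least $5h^2/2$ in total. This is impossible, because $z_i$ starts the window at or below $h^2$ and gains at most $h^2$. ∎

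## 6 Discussion and Conclusions

Habit formation ends congestion from every lattice state in expected time $O(\mu^{-2}\log^2M)$ when the stepsize satisfies (2). Unless the initial probabilities are too small, the original rule is then very likely to waste at most one seat, and the shifted rule is very likely to waste none. The shift requires no additional information.

The restriction on the stepsize comes from rare fluctuations interacting with the clipping. The limit $\mu\to0$ at fixed $M$ removes these fluctuations, so the ODE cannot reveal the restriction.

Several questions remain. The constants $c_0$ and $K$ have not been optimized, so the results give no useful numerical stepsize for $M=100$. A factor $\log^2M$ separates the time bounds for the original rule, and no matching lower bound on time is proved for the shifted rule. Finally, the lower bounds use special initial states. Random initial states may permit larger steps and faster convergence.
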